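# Finite optimality tests in terms of Greenberg-Pierskalla subdifferential for non-essentially quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa showed that one Martínez-Legaz subdifferential decides whether a point $x$ minimizes an upper semicontinuous quasiconvex function over a convex set $F\subset\mathbb R^n$. For essentially quasiconvex functions, one Greenberg-Pierskalla subdifferential is enough. We ask when optimality can be decided, without essential quasiconvexity, by a deterministic test which evaluates the function and its whole Greenberg-Pierskalla subdifferential at finitely many adaptively chosen points.

We give a complete answer for compact $F$. A test for upper semicontinuous functions exists if and only if the polar of $F-x$ has countably many faces. A test for continuous functions, or for $C^\infty$ functions, exists if and only if this polar has countably many exposed faces. The two conditions differ in $\mathbb R^3$, and both fail for a disc. For polytopes with $m$ vertices in a fixed dimension $n\ge2$, the worst-case number of evaluations is of order $\log m$. For feasible sets within distance one of $x$, with a tolerance $\varepsilon$ in the constraint, it is of order $\log(1/\varepsilon)$, uniformly in $n\ge 2$.

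**Keywords** quasiconvex programming · subdifferential · optimality condition · lower bound · exposed face

**Mathematics Subject Classification** 90C26 · 90C46 · 90C60 · 52A20

## 1 Introduction

We are concerned with the problem

$$(P)\ \begin{cases}\text{minimize } f(y),\\ \text{subject to } y\in F,\end{cases}$$

where $f:\mathbb R^n\to[-\infty,\infty]$ is upper semicontinuous (usc) and quasiconvex, and $F$ is convex. Its solution set is denoted by $S$. Since Mangasarian [9], descriptions of $S$ have been derived from optimality conditions which use a subdifferential at a single point. For essentially quasiconvex $f$ and $x\in F$, Suzuki and Kuroiwa [15] prove that

$$x\in S\iff 0\in\partial^{GP}f(x)+N_F(x),$$

where $\partial^{GP}$ is Greenberg-Pierskalla subdifferential [4]. In [16], they remove essential quasiconvexity by passing to Martínez-Legaz subdifferential $\partial^M$ [10]:

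$$x\in S\iff 0\in\partial^Mf(x)+\operatorname{epi}\delta_F^*.$$

Later papers treat differentiable objectives [6] and inequality constraints [13, 14]. The elimination of flat parts is studied in [1], and the integration of normal cone operators in [3].

The example in [16] shows that certain formulas in terms of $\partial^{GP}$ fail when $f$ has a flat part. It leaves open whether the change of subdifferential can be avoided by evaluating $\partial^{GP}f$ at more points. To our knowledge, the later literature does not settle this either.

In this paper, we determine exactly when the change can be avoided for compact $F$. We allow every deterministic procedure which evaluates $f$ and $\partial^{GP}f$ at points of its choice and stops after finitely many steps. Such a procedure exists

- for usc quasiconvex functions if and only if $(F-x)^\circ$ has countably many faces;
- for continuous quasiconvex functions if and only if $(F-x)^\circ$ has countably many exposed faces.

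The main part is the lower bound. If there are uncountably many exposed faces, every procedure which never errs runs forever on some coercive $C^\infty$ quasiconvex function, even if it also receives all derivatives. We also prove upper and lower bounds of the same order for polytopes in fixed dimension, and for tests with a tolerance.

Our lower bounds follow the resisting oracle method of Nemirovsky and Yudin [11]. The outer sets in the construction are visual hulls in the sense of Laurentini [8]. The upper bound for polytopes uses Clarkson's reweighting method [2]; a similar argument is applied to disjointness of convex hulls in [7].

Section 2 contains notation and earlier results. In Section 3, we characterize the feasible sets which admit a finite test. In Section 4, we count evaluations. Section 5 relates our results to those in [15, 16].

## 2 Preliminaries

Let $B$ be the closed Euclidean unit ball. For $A\subset\mathbb R^n$, we write $\operatorname{co}A$, $\operatorname{cl}A$, $\operatorname{int}A$ and $\operatorname{ri}A$ for the convex hull, closure, interior and relative interior. The support function is $\delta_A^*$, and the normal cone at $x$ is $N_A(x)$. We put $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$ and

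$$A^\circ=\{z\mid \langle a,z\rangle\le1\ \forall a\in A\},\qquad A^+=\{z\mid \langle a,z\rangle\ge0\ \forall a\in A\},$$
$$A^\triangle=\{z\mid \langle a,z\rangle=1\ \forall a\in A\}.$$

Finite sets are regarded as countable, and faces are always nonempty. A face is exposed if it is the set of maximizers of a linear function. We use the following facts on a closed convex set [12, Sections 11 and 18]. The relative interiors of its faces form a partition. A face of a face is a face. A proper face has smaller dimension and lies in a proper exposed face.

Let $L(f,<,\alpha)=\{y\mid f(y)<\alpha\}$, and define $L(f,\le,\alpha)$ similarly. A function is quasiconvex if these sets are convex. It is essentially quasiconvex if, in addition, all its local minimizers are global. The two subdifferentials can be written as

$$\partial^{GP}f(z)=\{v\mid \langle v,d\rangle<0\ \ \forall d\in\operatorname{cone}(L(f,<,f(z))-z)\},\tag{1}$$
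$$\partial^Mf(z)=\{(v,t)\mid \langle v,z\rangle\ge t,\ \ \langle v,y\rangle<t\ \ \forall y\in L(f,<,f(z))\}.$$

**Theorem 2.1** [15, 16] *Let $f$ be usc and quasiconvex, $F$ convex, and $x\in F$. Then $x\in S$ if and only if $0\in\partial^Mf(x)+\operatorname{epi}\delta^*_F$. If $f$ is essentially quasiconvex, this is also equivalent to $0\in\partial^{GP}f(x)+N_F(x)$.*

We call $z\in\mathbb R^n$ a *certificate* for $x$ on $F$ if $f(z)\ge f(x)$ and some $v\in\partial^{GP}f(z)$ satisfies $\langle v,y-z\rangle\ge0$ for all $y\in F$. In this case $f\ge f(x)$ on the set $\{y\mid\langle v,y-z\rangle\ge0\}$, so $x\in S$. A second point can succeed where $x$ itself fails.

*Example 2.1* Let $f(y)=\min\{y,0\}$ on $\mathbb R$, $F=[1,3]$ and $x=2$. Then $x\in S$, but $\partial^{GP}f(x)+N_F(x)=(0,\infty)$. However, $z=1$ is a certificate.

**Definition 2.1** Let $F$ and $x\in F$ be given. An *evaluation* at $z\in\mathbb R^n$ returns $f(z)$ and the whole set $\partial^{GP}f(z)$. A *test* is a deterministic rule which, given the previous answers, either chooses the next evaluation point or stops and accepts or rejects. It is a *finite test* for a class of functions if, for each $f$ in the class, it stops after finitely many evaluations and accepts exactly when $x\in S$.

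The rule need not be computable, and the number of evaluations may depend on $f$.

In Section 4, we need the $\varepsilon$-net theorem of Haussler and Welzl.

**Theorem 2.2** [5] *For each $n$ and $\eta\in(0,1)$, there exists $r=r(n,\eta)$ with the following property. Every finite set in $\mathbb R^n$ with positive weights has a subset of at most $r$ points which meets each open half-space carrying more than the fraction $\eta$ of the total weight.*

## 3 Finite tests for non-essentially quasiconvex programming

We begin with the information contained in one evaluation. Translate so that $x=0$. For usc quasiconvex $f$, put

$$C=L(f,<,f(0)),\qquad K=\operatorname{cone}C,\qquad W=\{a\mid\langle a,c\rangle>1\ \ \forall c\in C\}.$$

The sets $C$ and $K$ are open and convex, and $0\in S$ if and only if $C\cap F=\emptyset$. By (1) and the separation theorem,

$$K=\{d\mid\langle v,d\rangle<0\ \ \forall v\in\partial^{GP}f(0)\}.$$

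Hence the evaluation at $0$ determines $K$. If $C\neq\emptyset$, then $K^+\ne\{0\}$ and $W+K^+\subset W\subset K^+$. In this case $W$ is closed, since openness of $C$ allows us to replace $>$ by $\ge$ in its definition.

**Lemma 3.1** *Let $f$ be usc and quasiconvex, and $z\in K$. Then*

$$\{a\in W\mid\langle a,z\rangle=1\}=\begin{cases}\{-v\mid v\in\partial^{GP}f(z),\ \langle v,z\rangle=-1\}&\text{if } f(z)=f(0),\\ \emptyset&\text{otherwise.}\end{cases}$$

*If $f$ is continuous, the same holds for $z\in\operatorname{cl}K$.*

*Proof* The case $f(z)=f(0)$ follows from (1). It remains to show that $a\in W$ and $\langle a,z\rangle=1$ imply $f(z)=f(0)$.

Let $z\in K$. Then $z\notin C$, so $f(z)\ge f(0)$. Also $\lambda z\in C$ for some $\lambda>0$, and $\lambda=\langle a,\lambda z\rangle>1$. Quasiconvexity gives $f(z)\le f(0)$. If $z\in\operatorname{cl}K$ and $f$ is continuous, take $z_i\in K$ with $z_i\to z$, and apply this argument to $z_i/\langle a,z_i\rangle$. ∎

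Next, we show that one evaluation for each face of $F^\circ$ is enough to find a certificate.

**Lemma 3.2** *Let $f$ be usc and quasiconvex, $F$ compact and convex, and $0\in S$. Assume that $0$ is not a certificate for $0$ on $F$.*

*(i) There is a face $\Phi$ of $F^\circ$ such that $\Phi^\triangle\cap K$ is nonempty and consists of certificates.*

*(ii) If $f$ is continuous, there is an exposed face $\Phi$ of $F^\circ$ such that $\Phi^\triangle\cap\operatorname{cl}K$ is nonempty and consists of certificates.*

*Proof* If $C=\emptyset$, then $0$ is a certificate with $v=0$. If $C\ne\emptyset$ and $F\cap K=\emptyset$, then a hyperplane separating $F$ and $K$ passes through $0$, and again $0$ is a certificate. Hence there exists $e\in F\cap K$.

Choose $w$ and $t\ge0$ with $\langle w,\cdot\rangle\le t$ on $F$ and $\langle w,\cdot\rangle>t$ on $C$. Then $t\ge\langle w,e\rangle>0$, so $w/t\in W\cap F^\circ$. The closed set $W\cap F^\circ$ lies in $\{a\in K^+\mid\langle a,e\rangle\le1\}$, which is compact since $K$ is open. Let $a$ maximize $\langle\cdot,e\rangle$ over $W\cap F^\circ$. Since $W+K^+\subset W$, and $\langle b,e\rangle>0$ for nonzero $b\in K^+$, we have

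$$(a+K^+)\cap F^\circ=\{a\}.\tag{2}$$

By Lemma 3.1, each $z\in K$ with $\langle a,z\rangle=1$ is a certificate, with $v=-a$. For continuous $f$, this extends to $z\in\operatorname{cl}K$. Thus it suffices to find a suitable face containing $a$ for which the stated intersection is nonempty.

(i) Let $\Phi$ be the face with $a\in\operatorname{ri}\Phi$, and let $M$ be the linear subspace parallel to its affine hull. By (2), $M\cap K^+=\{0\}$. If $M^\perp\cap K$ were empty, separation would give a nonzero element of $M\cap K^+$. So there exists $z\in M^\perp\cap K$, and $z/\langle a,z\rangle\in\Phi^\triangle\cap K$.

(ii) Since $K^+\ne\{0\}$, (2) shows that $a+K^+$ misses $\operatorname{int}F^\circ$. Hence there is $z\ne0$ with $\langle a',z\rangle\le\langle a+b,z\rangle$ for all $a'\in F^\circ$ and $b\in K^+$. Then $z\in K^{++}=\operatorname{cl}K$, and $a$ lies in the face $\Phi$ exposed by $z$. Since $0\in\operatorname{int}F^\circ$, we have $\langle a,z\rangle>0$. Therefore $z/\langle a,z\rangle\in\Phi^\triangle\cap\operatorname{cl}K$. ∎

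For the lower bounds, we build a function while the test is running. Fix a convex $C^\infty$ function $\chi\ge0$ on $\mathbb R$ whose zero set is $(-\infty,0]$. For a polytope $\Pi$ given by affine inequalities $\ell_i\le0$, put $g_\Pi=\sum_i\chi\circ\ell_i$. This function is convex, coercive and $C^\infty$, and its zero set is $\Pi$.

**Lemma 3.3** *Consider sequences $I_1\subset I_2\subset\cdots$ of nonempty open convex sets with bounded union $I$, together with points $z_1,z_2,\dots\in\mathbb R^n$. To all such data one can assign a quasiconvex $C^\infty$ function $h\le0$ so that the following statements hold:*

*(i) $L(h,<,0)=I$, and all derivatives of $h$ vanish outside $I$;*

*(ii) if $z_k\in I_k$, then $L(h,<,h(z_k))$ and the germ of $h$ at $z_k$ depend only on $I_1,\dots,I_k$ and $z_1,\dots,z_k$.*

*Proof* Each choice below is made by a fixed rule from the objects named in it. Put $u_0=0$, $N_0=0$ and $J_0=\emptyset$. At step $k$, choose a polytope $\Pi_k\subset I_k$ whose interior contains the compact set

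$$J_{k-1}\ \cup\ \{y\mid \operatorname{dist}(y,\mathbb R^n\setminus I_k)\ge1/k\}\ \cup\ (\{z_k\}\cap I_k).$$

Choose an integer $N_k>N_{k-1}$ with $u_{k-1}<N_k-2$ on $\Pi_k$. Put $u_k=u_{k-1}+\lambda_kg_{\Pi_k}$, where $\lambda_k>0$ is so large that $u_k>N_k$ outside $I_k$. Then $J_k=L(u_k,\le,N_k)$ is compact, and $\Pi_k\subset J_k\subset I_k$.

The function $u=\sup_ku_k$ is convex. It equals $u_k$ on the neighborhood $\Pi_{k+1}$ of $J_k$, and $L(u,\le,N_k)=J_k$. Since $\bigcup_kJ_k=I$, the function $u$ is $C^\infty$ on $I$, tends to $\infty$ at the boundary of $I$, and equals $\infty$ outside $I$.

Fix a $C^\infty$ function $\psi$ on $\mathbb R$ which equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and strictly decreases on $[0,1]$. Choose successively $\eta_0>\eta_1>\cdots>0$ such that $\eta_N\le2^{-N}$ and all partial derivatives of $\eta_N\psi(u-N)$ of order at most $N$ are bounded by $2^{-N}$ on the compact set $\{N\le u\le N+1\}$. Define

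$$h=-\eta_{N+1}-(\eta_N-\eta_{N+1})\psi(u-N)\quad\text{on }\{N\le u\le N+1\},$$

and $h=0$ outside $I$.

Then $h$ is a strictly increasing function of $u$, so it is quasiconvex. It is $C^\infty$ on $I$, and it tends to $0$ at the boundary together with all its derivatives. Hence it is $C^\infty$ on $\mathbb R^n$, and (i) holds. If $z_k\in I_k$, then $u(z_k)<N_k-2$. The set $\{u<N_k-2\}$ and the restriction of $h$ to it are determined by $u_k$ and $N_k$. This proves (ii). ∎

We now describe how the evaluations are answered. Let $D\ni x$ be a polytope or an open convex set. Let $I_0\subset O_0\subset D\setminus\{x\}$ be nonempty bounded open convex sets. When the test chooses its $k$-th point $z_k$, we update these sets as follows. If $z_k\notin D$, they are unchanged. If $z_k\in D$, we select a nonempty open convex set $E_k\subset O_{k-1}$ and put

$$I_k=\operatorname{co}(I_{k-1}\cup E_k),\qquad O_k=O_{k-1}\cap\bigl(z_k+\operatorname{cone}(I_k-z_k)\bigr).\tag{3}$$

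All these sets are open and convex, and $I_{k-1}\subset I_k\subset O_k\subset O_{k-1}$.

**Lemma 3.4** *However the sets $E_k$ are selected, the evaluations can be answered so that the following statements hold:*

*(i) after $k\ge0$ evaluations, for each $A\in\{I_k,O_k\}$, some usc quasiconvex $f$ with $L(f,<,f(x))=A$ produces the answers given so far;*

*(ii) if the test never stops, some usc quasiconvex $f$ with $L(f,<,f(x))=\bigcup_kI_k$ produces all the answers.*

*If $D$ is a polytope, these functions are coercive and $C^\infty$, and the answers may include all derivatives.*

*Proof* Let $g=g_D$ if $D$ is a polytope. If $D$ is open, let $g=0$ on $D$ and $g=1$ elsewhere. For (i), continue the sequences by $I_l=A$ and $z_l=x$ for $l>k$. For (ii), use the infinite sequences themselves. In each case let $I$ be the union, take $h$ from Lemma 3.3, and put $f=h+g$.

The set $L(f,\le,\alpha)$ equals $L(h,\le,\alpha)$ for $\alpha<0$, and $L(g,\le,\alpha)$ for $\alpha\ge0$. Hence $f$ is quasiconvex. It has the stated regularity, $f(x)=0$, and $L(f,<,0)=I$.

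It remains to check that the answer of $f$ at an evaluated point $z_i$ is determined at step $i$, independently of the continuation. This is then the answer we give.

- If $z_i\notin D$, the value, the derivatives and the strict level set at $z_i$ are those of $g$.
- If $z_i\in I_i$, we use Lemma 3.3 (ii).
- If $z_i\in D\setminus I_i$, then $z_i\notin O_i$ by (3). Since $I_i\subset I\subset O_i$, we have $f(z_i)=0$ and $\operatorname{cone}(I-z_i)=\operatorname{cone}(I_i-z_i)$. By (1), this determines $\partial^{GP}f(z_i)$. All derivatives vanish at $z_i$. ∎

The following theorem is our main result.

**Theorem 3.1** *Let $F\subset\mathbb R^n$ be compact and convex, and $x\in F$.*

*(i) There is a finite test for usc quasiconvex functions if and only if $(F-x)^\circ$ has countably many faces.*

*(ii) The following statements are equivalent:*

- *(a) there is a finite test for continuous quasiconvex functions;*
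- *(b) there is a finite test for coercive $C^\infty$ quasiconvex functions, where evaluations also return all derivatives;*
- *(c) $(F-x)^\circ$ has countably many exposed faces.*

*If the countability condition fails, every test which never errs on the corresponding class runs forever on some function of that class for which $x\in S$.*

*Proof* Let $x=0$.

*Sufficiency.* Suppose that $F^\circ$ has countably many faces. Evaluate at $0$, and accept if $0$ is a certificate. Otherwise, choose one point from each nonempty set $\Phi^\triangle\cap K$, where $\Phi$ is a face of $F^\circ$. Evaluate alternately at these points and along a dense sequence in $F$. Accept when a certificate appears, and reject when a point $y\in F$ with $f(y)<f(0)$ appears.

If $0\in S$, the test stops by Lemma 3.2 (i). If $0\notin S$, it stops because $C$ is open. Using exposed faces, $\operatorname{cl}K$ and Lemma 3.2 (ii), the same argument shows that (c) implies (a). Clearly (a) implies (b).

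*Necessity.* We prove the last assertion of the theorem, which gives the remaining implications.

*Step 1: a face with uncountably many exposed faces.* If $F^\circ$ has uncountably many exposed faces, put $\Phi=F^\circ$. Otherwise, suppose that it has uncountably many faces, and let $\Phi$ be a face of least dimension which has uncountably many faces. Each proper face of $\Phi$ lies in a proper exposed face of $\Phi$, and the latter has countably many faces. So in both cases $\Phi$ has uncountably many exposed faces.

There is a chain $F^\circ=\Phi_0\supset\Phi_1\supset\dots\supset\Phi_j=\Phi$ in which each set is a proper exposed face of the preceding one. In the first case $j=0$. We can find vectors $p_1,\dots,p_j$ with

$$\langle\cdot,p_i\rangle\le1\text{ on }\Phi_{i-1},\qquad\Phi_i=\{a\in\Phi_{i-1}\mid\langle a,p_i\rangle=1\}.\tag{4}$$

Indeed, for $i=1$ we rescale an exposing vector, using $0\in\operatorname{int}F^\circ$. For $i>1$ we add a multiple of $p_1$ to an exposing vector. In the same way, for each proper exposed face $\Psi$ of $\Phi$ there is $y_\Psi$ with

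$$\langle\cdot,y_\Psi\rangle\le1\text{ on }\Phi,\qquad\Psi=\{a\in\Phi\mid\langle a,y_\Psi\rangle=1\}.\tag{5}$$

Choose $a_\Psi\in\operatorname{ri}\Psi$. These points are pairwise distinct.

*Step 2: a family of separating hyperplanes.* Let $\Lambda$ be an affine subspace of least dimension which contains uncountably many $a_\Psi$. By minimality, $\Lambda$ lies in the affine hull of $\Phi$. The set $Z=\Lambda^\triangle$ is affine, possibly empty, and contains $p_1,\dots,p_j$.

Suppose that $a_\Psi\in\Lambda$ and $y_\Psi\in Z$. By (5), $\Psi$ contains every $a_{\Psi'}\in\Lambda$, and hence contains the corresponding face $\Psi'$. Thus at most one $\Psi$ has this property, and the set

$$\{(a_\Psi,y_\Psi)\mid a_\Psi\in\Lambda,\ y_\Psi\notin Z\}$$

is uncountable. Remove all its countable relatively open subsets, and call the remainder $T$. By the Lindelöf property, only countably many points are removed. So $T$ is nonempty, and its nonempty relatively open subsets are uncountable.

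If $z\notin Z$, then $\{a\in\Lambda\mid\langle a,z\rangle=1\}$ is empty or has smaller dimension than $\Lambda$. It therefore contains only countably many $a_\Psi$. Consequently,

$$\{(a,y)\in T\mid\langle a,z\rangle\ne1\}\ \text{ is dense in }T\text{ for each }z\notin Z.\tag{6}$$

*Step 3: the initial sets.* For a nonempty open convex set $U$, let $\widehat U$ be the set of convex combinations of a point of $U$ and $p_1,\dots,p_j$ in which the point of $U$ has positive weight. This set is open and convex, and its closure contains each $p_i$.

Fix $(a_0,y_0)\in T$. The segment $[0,y_0]$ misses $Z$, since $y_0\notin Z$ and $\langle a_0,\cdot\rangle<1$ on the rest of the segment. Choose a polytope $D_0$ which misses $Z$ and contains $[0,y_0]$ in its interior. Put

$$D=D_0\ \text{ if } j=0,\qquad D=\widehat{\operatorname{int}D_0}\ \text{ if } j>0.$$

Since $Z$ is affine and contains each $p_i$, we have $D\cap Z=\emptyset$ in both cases.

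Take an open ball $V\subset D_0$ centered at $y_0$ on which $\langle a_0,\cdot\rangle>0$. Take an open ball $U_0\subset V$ with $\inf_{U_0}\langle a_0,\cdot\rangle>1$. Put $O_0=\widehat V$ and $I_0=\widehat{U_0}$. Then $I_0\subset O_0\subset D\setminus\{0\}$.

*Step 4: the answers.* We select the sets $E_k$ in (3) so that, for every $k$, there are a bounded open convex set $U_k$ and a pair $(a_k,y_k)\in T$ with

$$I_k\subset\widehat{U_k},\qquad\inf_{U_k}\langle a_k,\cdot\rangle>1,\qquad y_k\in O_k.\tag{7}$$

This holds for $k=0$, and nothing changes when $z_k\notin D$.

Let $z_k\in D$, so that $z_k\notin Z$. The last two conditions in (7) persist under small changes of the pair. By (6), there is $(a_k,y_k)\in T$ such that

$$\inf_{U_{k-1}}\langle a_k,\cdot\rangle>1,\qquad y_k\in O_{k-1},\qquad\langle a_k,z_k\rangle\ne1.$$

Put $w=y_k+\lambda(z_k-y_k)$, where $\lambda$ has the sign of $\langle a_k,z_k\rangle-1$, and $|\lambda|<1$ is so small that $w\in O_{k-1}$. Then $\langle a_k,w\rangle>1$. Let $E_k\subset O_{k-1}$ be an open ball around $w$ with $\inf_{E_k}\langle a_k,\cdot\rangle>1$, and put $U_k=\operatorname{co}(U_{k-1}\cup E_k)$. Since

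$$y_k=z_k+\frac{w-z_k}{1-\lambda},$$

we have $y_k\in O_k$. Thus (7) holds.

*Step 5: the test cannot stop.* By (7) and $\langle a_k,p_i\rangle=1$, we have $\langle a_k,\cdot\rangle>1$ on $I_k$. Since $a_k\in F^\circ$, it follows that $I_k\cap F=\emptyset$.

On the other hand, $O_k\cap F\ne\emptyset$. Otherwise there are $v$ and $t\ge0$ with $\langle v,\cdot\rangle\le t$ on $F$ and $\langle v,\cdot\rangle>t$ on $O_k$. Put $a=(a_k+v)/(1+t)\in F^\circ$. Since $p_i\in\operatorname{cl}O_k$, we have $\langle a,p_i\rangle\ge1$ for all $i$. By (4), $a$ belongs successively to $\Phi_1,\dots,\Phi_j$, so $a\in\Phi$. But $y_k\in O_k$ gives $\langle a,y_k\rangle>1$, which contradicts (5).

By Lemma 3.4 (i), the answers at every stage are produced both by a function with $0\in S$ and by a function with $0\notin S$. A test which never errs therefore never stops. By Lemma 3.4 (ii), it runs forever on a single function, and $0\in S$ for this function because $\bigcup_kI_k$ misses $F$. Finally, if $F^\circ$ has uncountably many exposed faces, then $j=0$ and $D$ is a polytope. In that case all the functions used are coercive and $C^\infty$. ∎

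*Remark 3.1* Let $x=0$. The usual conjugacy $\Psi\mapsto F\cap\Psi^\triangle$ is a bijection from the proper exposed faces of $F^\circ$ onto the exposed faces of $F$ which miss $0$. Hence (c) says that only countably many exposed faces of $F$ miss $x$. In particular, if $F$ is a strictly convex body and $n\ge2$, there is no finite test at any $x\in F$.

The two conditions in Theorem 3.1 are different, as the next example shows.

*Example 3.1* Let $B$ be the unit disc in $\mathbb R^2$. For $i\ge1$, choose a convex polygon $\Gamma_i$ with $(1+2^{-i})B\subset\Gamma_i\subset(1+2^{1-i})B$. Let $M\subset\mathbb R^3$ consist of the point $(0,0,-1)$, the disc $B\times\{1\}$, and the vertices of all the polygons $\Gamma_i\times\{1-4^{-i}\}$. Then $M$ is compact and $0\in\operatorname{int}\operatorname{co}M$. Put $F=M^\circ$ and $x=0$, so that $F^\circ=\operatorname{co}M$.

The disc is a face of $F^\circ$, so each point of its rim is a face. Hence there is no finite test for usc quasiconvex functions.

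Now let $(w,\tau)\in\mathbb R^2\times\mathbb R$ with $w\ne0$. For large $i$,

$$(1+2^{-i})\|w\|+(1-4^{-i})\tau>\|w\|+\tau.$$

So the maximizers of $(w,\tau)$ in $M$ form a compact set which misses the disc. Such a set is a finite subset of the countable set $M\setminus(B\times\{1\})$. The vectors with $w=0$ expose only three faces. Thus $F^\circ$ has countably many exposed faces, and there is a finite test for continuous quasiconvex functions.

## 4 The number of evaluations

We first make the construction in Section 3 quantitative for a disc.

**Lemma 4.1** *Let $n=2$, $x\in B$ and $0<\eta<1$. Suppose that, for every quasiconvex $C^\infty$ function $f$, a test uses at most $q$ evaluations, accepts if $L(f,<,f(x))$ misses $B$, and rejects if this set meets $(1-\eta)B$. Then*

$$q\ge\frac1{16}\log_2\frac1{4\eta}.$$

*Proof* Put $e(\theta)=(\cos\theta,\sin\theta)$, $t_\theta(y)=\langle y,e(\theta)\rangle-1$ and $s_\theta(y)=\langle y,e'(\theta)\rangle$. For $0<r\le1/2$, define the open convex sets

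$$Q(\theta,r)=\{y\mid|s_\theta(y)|<r,\ |t_\theta(y)|<r^2\},$$
$$V(\theta,r)=\{y\mid t_\varphi(y)>0\text{ whenever }|\varphi-\theta|\le r\}.$$

We have

$$t_{\theta+\alpha}=(1+t_\theta)\cos\alpha+s_\theta\sin\alpha-1,\qquad s_{\theta+\alpha}=s_\theta\cos\alpha-(1+t_\theta)\sin\alpha.$$

These formulas give

$$|\varphi-\theta|\le r/2\ \Longrightarrow\ Q(\varphi,r/4)\subset Q(\theta,r),\tag{8}$$
$$t_\theta(y)>r^2+2r|s_\theta(y)|\ \Longrightarrow\ y\in V(\theta,r).\tag{9}$$

We apply Lemma 3.4 and maintain

$$I_k\subset V(\theta_k,r_k),\qquad Q(\theta_k,r_k)\subset O_k,\qquad r_k\ge\tfrac12\,200^{-k}.\tag{10}$$

Choose $\theta_0$ with $\langle x,e(\theta_0)\rangle\le0$, and put $r_0=1/2$ and $O_0=Q(\theta_0,r_0)$. Let $I_0$ be a small open disc around $\frac65e(\theta_0)$. Since $\frac65\cos\frac12>1$, (10) holds for $k=0$. Let $D$ be a polygon containing $O_0$ and $x$.

Suppose that the current parameters are $\theta,r$ and that the test chooses $z\in D$. Put $\gamma(\varphi)=t_\varphi(z)$, so that $\gamma'(\varphi)=s_\varphi(z)$ and $\gamma''=-1-\gamma$. Let $\mu$ be the maximum of $|\gamma|$ on $[\theta-r/2,\theta+r/2]$, and let it be attained at $\varphi$.

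If $\mu\le1/2$, then $\gamma''\le-1/2$ on this interval, and

$$4\mu\ge2\gamma(\theta)-\gamma(\theta-r/2)-\gamma(\theta+r/2)\ge r^2/8.$$

Hence $\mu\ge r^2/32$ in every case. By the mean value theorem,

$$|s_\varphi(z)|\le2\mu/r+r(1+\mu)\le35\mu/r.$$

Put $r'=r/200$, $\lambda=r^2/(200\,t_\varphi(z))$ and

$$E=(1-\lambda)Q(\varphi,r')+\lambda z.$$

Then $|\lambda|\le0.16$ and $|\lambda s_\varphi(z)|\le0.175r$. So each $w\in E$ satisfies

$$|s_\varphi(w)|<r/5,\qquad r^2/250<t_\varphi(w)<r^2/16.$$

By (8), $E$ and $Q(\varphi,r')$ lie in $Q(\theta,r)$. By (9), $E\subset V(\varphi,r')$. Also $V(\theta,r)\subset V(\varphi,r')$ and $Q(\varphi,r')\subset z+\operatorname{cone}(E-z)$. Therefore the update (3) with the set $E$ preserves (10), with the new parameters $\varphi,r'$.

The answers are always produced by a quasiconvex $C^\infty$ function, so the test stops after some $k\le q$ evaluations. The set $I_k$ misses $B$. If $r_k^2>\eta$, then $(1-\eta)e(\theta_k)\in O_k$, and by Lemma 3.4 (i) the test errs on one of two functions. Hence $200^{-2q}\le4\eta$. Since $200^2<2^{16}$, the assertion follows. ∎

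*Remark 4.1* Let $\pi:\mathbb R^n\to\mathbb R^2$ be the projection onto the first two coordinates, and $f=f_0\circ\pi$. By (1), $\partial^{GP}f(z)$ equals $\mathbb R^n$ if $0\in\partial^{GP}f_0(\pi z)$, and equals $\partial^{GP}f_0(\pi z)\times\{0\}$ otherwise. Thus a test for $(F,x)$ gives a test for $(\pi F,\pi x)$ with the same number of evaluations.

For polytopes, far fewer evaluations are needed than one for each face.

**Theorem 4.1** *Let $n\ge2$ and $m\ge3$.*

*(i) If $F\subset\mathbb R^n$ is a polytope with at most $m$ vertices and $x\in F$, there is a finite test for usc quasiconvex functions which uses at most $c_n\log m$ evaluations. Here $c_n$ depends only on $n$.*

*(ii) If $\pi F$ is a regular $m$-gon and $x\in F$, every finite test for quasiconvex $C^\infty$ functions uses at least $\frac1{16}\log_2(m^2/20)$ evaluations on some function.*

*Proof* (i) Let $x=0$, and evaluate at $0$. Put $\eta=1/(2n+2)$, and take $r=r(n,\eta)$ from Theorem 2.2. Give each vertex of $F$ weight $1$, and repeat the following round.

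Choose at most $r$ vertices as in Theorem 2.2, and let $R$ be the convex hull of these vertices and $0$. The polyhedron $R^\circ$ is defined by at most $r$ inequalities, so it has at most $(r+1)^n$ faces. By Lemma 3.2 (i), this many evaluations either give a certificate on $R$ or show that $R\cap C\ne\emptyset$. In the second case, reject.

In the first case, we obtain a set $H=\{y\mid\langle v,y-z\rangle\ge0\}$ which contains $R$ and misses $C$. Double the weight of each vertex outside $H$. By the choice of $R$, this multiplies the total weight by at most $1+\eta$.

Suppose that $y\in F\cap C$. By Carathéodory's theorem, $y$ lies in the convex hull of at most $n+1$ vertices. In every completed round, one of these lies outside $H$. After $k$ completed rounds,

$$2^{k/(n+1)}\le m(1+\eta)^k\le m\exp\frac{k}{2n+2},$$

and hence $k\le6(n+1)\ln m$. We can therefore accept as soon as more rounds than this have been completed.

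(ii) By Remark 4.1 and a similarity, we may assume that $F$ is a regular $m$-gon inscribed in the unit circle. Then $(1-5/m^2)B\subset F\subset B$, and Lemma 4.1 applies with $\eta=5/m^2$. ∎

Next, we allow a tolerance. An *$\varepsilon$-test* must accept if $x$ minimizes $f$ over $F+\varepsilon B$, and must reject if $x\notin S$. In the remaining cases, either verdict is allowed. The cost of such a test does not depend on the dimension.

**Theorem 4.2** *Let $n\ge2$ and $0<\varepsilon\le1$.*

*(i) If $F$ is convex and $x\in F\subset x+B$, there is an $\varepsilon$-test for usc quasiconvex functions which uses at most $2\log_2(1/\varepsilon)+8$ evaluations.*

*(ii) If $F$ is a closed ball of radius $1/2$ and $x\in F$, every $\varepsilon$-test for quasiconvex $C^\infty$ functions uses at least $\frac1{16}\log_2\frac1{8\varepsilon}$ evaluations on some function.*

*Proof* (i) Let $x=0$, evaluate at $0$, and put $G=F\cap K$. Note that $C\cap F=C\cap G$. If $G=\emptyset$, accept. Otherwise, choose $b\in K^+$ with $\delta^*_G(b)=1$, and $e\in G$ with $\langle b,e\rangle\ge1/2$. For $s>0$, define

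$$\omega(s)=\inf\{\delta^*_G(a)\mid a\in W,\ \langle a,e\rangle=s\}.$$

The function $\omega$ is convex, and $\omega(s)\ge s$. Since $W+K^+\subset W$, if $\omega$ is finite at a point, then it is finite at all larger points. By Lemma 3.1, one evaluation at $e/s$ determines $\omega(s)$. If $\omega(s)<1$ for some $s$, then $C\cap G=\emptyset$, so $0\in S$.

Suppose that $0$ minimizes $f$ over $F+\varepsilon B$. Separating this set from $C$, we obtain $a\in W$ with $\delta_F^*(a)+\varepsilon\|a\|=1$. Since $\delta_F^*(a)\le\|a\|$,

$$\delta_G^*(a)\le\frac1{1+\varepsilon}\le1-\frac\varepsilon2.$$

The points $a+\mu b\in W$ with $0\le\mu<\varepsilon/2$ show that $\omega<1$ on a half-open subinterval of $(0,1)$ of length $\varepsilon/4$.

Put $k=\lceil\log_2(4/\varepsilon)\rceil$. It is enough to minimize $\omega$ over the grid $\{i2^{-k}\mid1\le i\le2^k\}$, and to accept exactly when the minimum is less than $1$. We do this by bisection. Compute $\omega$ at the two middle points $s<s'$ of the current grid. Keep the right half if $\omega(s)=\infty$ or $\omega(s)>\omega(s')$, and keep the left half otherwise. Including the evaluations at $0$ and for the last remaining grid point, we use at most $2k+2\le2\log_2(1/\varepsilon)+8$ evaluations.

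(ii) We may assume that $\varepsilon<1/8$ and, by Remark 4.1, that $n=2$. After a similarity which maps $F+\varepsilon B$ onto $B$, the image of $F$ contains $(1-2\varepsilon)B$. Apply Lemma 4.1 with $\eta=2\varepsilon$. ∎

## 5 Comparisons

Theorem 4.3 of [16] identifies $\partial^{GP}f(x)$ with the section $t=\langle v,x\rangle$ of $\partial^Mf(x)$. Lemma 3.1 describes what further evaluations add. Let $x=0$. For $t<0$, we have $(v,t)\in\partial^Mf(0)$ if and only if $v/t\in W$. Thus each evaluation in $K$ reveals one more hyperplane section of $\partial^Mf(0)$. By Lemma 3.2, for compact $F$, one well-chosen section always proves optimality. The obstruction in Theorem 3.1 is that no test can be sure to find this section.

The table compares worst-case numbers of evaluations for usc quasiconvex functions and $n\ge2$. The entries equal to $1$ come from Theorem 2.1.

| Problem | $\partial^M$ | $\partial^{GP}$, essentially quasiconvex $f$ | $\partial^{GP}$ and values, general $f$ |
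|---|---|---|---|
| Polytopes with at most $m$ vertices, $n$ fixed | 1 | 1 | $\Theta(\log m)$ |
| $F\subset x+B$, tolerance $\varepsilon$ | 1 | 1 | $\Theta(\log(1/\varepsilon))$ |
| A ball, no tolerance | 1 | 1 | no finite test |

The last column also shows a difference between upper semicontinuity and continuity which does not appear in Theorem 2.1. For continuous $f$, an evaluation at a boundary point of $C$ reveals the tangent cone of $C$ there. For usc $f$, a jump can hide this cone. By Example 3.1, this can decide whether a finite test exists. By Theorem 3.1 (ii), passing from continuous to $C^\infty$ functions changes nothing further.

## 6 Conclusion

We have determined the compact feasible sets for which Martínez-Legaz subdifferential in the optimality condition of Suzuki and Kuroiwa can be replaced by finitely many function values and Greenberg-Pierskalla subdifferentials. The criterion is countability of the faces of $(F-x)^\circ$ for usc functions, and countability of its exposed faces for continuous or smooth functions. We have also found the worst-case order of the number of evaluations for polytopes in fixed dimension and for tests with a tolerance. Our lower bounds concern deterministic tests, and the best dependence of $c_n$ on $n$ in Theorem 4.1 remains open.

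## References

1. Al-Homidan, S., Hadjisavvas, N., Shaalan, L.: Transformation of quasiconvex functions to eliminate local minima. J. Optim. Theory Appl. 177, 93–105 (2018)
2. Clarkson, K. L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM 42, 488–499 (1995)
3. De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)
4. Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)
5. Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. 2, 127–151 (1987)
6. Ivanov, V. I.: Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function. arXiv:1805.03847 (2018)
7. Kane, D., Livni, R., Moran, S., Yehudayoff, A.: On communication complexity of classification problems. In: Proceedings of the 32nd Conference on Learning Theory (2019)
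8. Laurentini, A.: The visual hull concept for silhouette-based image understanding. IEEE Trans. Pattern Anal. Mach. Intell. 16, 150–162 (1994)
9. Mangasarian, O. L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7, 21–26 (1988)
10. Martínez-Legaz, J. E.: Quasiconvex duality theory by generalized conjugation methods. Optimization 19, 603–652 (1988)
11. Nemirovsky, A. S., Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
12. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
13. Suzuki, S.: Optimality conditions and constraint qualifications for quasiconvex programming. J. Optim. Theory Appl. 183, 963–976 (2019)
14. Suzuki, S.: Karush-Kuhn-Tucker type optimality condition for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 79, 191–202 (2021)
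15. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 62, 431–441 (2015)
16. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for non-essentially quasiconvex programming. Optim. Lett. 11, 1699–1712 (2017)
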